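# Limits of Dynamic Quantized Consensus under Denial-of-Service Attacks: The Price of Avoiding Overflow

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much Denial-of-Service (DoS) the zooming consensus protocol of Feng and Ishii can tolerate on a connected undirected graph. The gain, zooming factors and data rate are free, but they may not depend on the length of the outages. Let $\Lambda$ be the ratio of the largest to the smallest positive Laplacian eigenvalue, and let $\omega\approx0.2785$ solve $\omega\mathrm e^{\omega+1}=1$. For single integrators, exact communication tolerates every attack level below $1/(1+\omega)\approx0.782$. If the quantizer must never overflow, the best level is of order $1/\Lambda$, however large the data rate. For zooming factors that work at every quantizer resolution, the supremum is exactly $1/(1+\omega\Lambda)$. For such factors we also prove vanishing upper bounds for all single-input agents with an invertible, non-Schur dynamic matrix. Finally, we show that overflow can help. With a three-level quantizer that is allowed to saturate, $N$ integrators tolerate every level below $1/(1+\sqrt{N\Lambda})$. When $\Lambda\ge207N$, this exceeds what any overflow-free design achieves at any data rate. The exponent $1/2$ of $\Lambda$ is optimal on weighted four-cycles.

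## I. Introduction

Agents that coordinate over a digital network face both limited data rates and malicious packet losses. In the DoS model of [2], the losses are measured by a level $1/T+\Delta/\tau_D$, which bounds the long-run fraction of failed transmissions. For a single plant, a predictor-based controller tolerates every level below one [3], and quantized controllers approach this value as the data rate grows [4].

Feng and Ishii [1] brought this approach to multi-agent systems, building on [5], [6]. Their agents keep acting on predicted states during an attack. A common quantizer scale shrinks by a factor $\gamma_1$ after each successful transmission and grows by a factor $\gamma_2$ after each loss. With suitable factors and enough quantization levels, no overflow occurs, and consensus follows if

$$\frac1T+\frac{\Delta}{\tau_D}<\Gamma:=\frac{-\ln\gamma_1}{\ln\gamma_2-\ln\gamma_1}.\tag{1}$$

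The resulting levels can be low: $0.1048$ and $0.0169$ in the examples of [1]. One might expect a sharper analysis and more bits to recover the resilience of exact communication.

We show that they cannot. Our results concern designs that work for all attacks of a given level, however long the individual outages are.

- **A ceiling that no data rate removes.** For integrators, every overflow-free design is limited to a level $O(1/\Lambda)$, while exact communication reaches $0.78$ on every graph. For zooming factors that work at every resolution, the supremum is exactly $1/(1+\omega\Lambda)$ (Theorems 1 and 2).
- **General agents.** For such factors and single-input agents of order $n$ with $A$ invertible and $\rho(A)\ge1$, the level is at most $60\Lambda^{-1/n}$. It is at most $17n/\Lambda$ if $|\det A|\ge1$ (Theorem 3).
- **Overflow improves resilience.** For integrators, the same protocol with a saturating three-level quantizer tolerates every level below $1/(1+\sqrt{N\Lambda})$. On a class of graphs that realizes every $\Lambda\ge2$ with $N=4$, no design with a stabilizing gain exceeds $80/\sqrt\Lambda$ (Theorem 4).

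The closest later works change the controller. In [7], the coupling is switched off during attacks and the agent dynamics are cancelled locally. Three quantization levels then suffice under any attack with bounded outages. The controller of [8] has a tighter zooming-out factor and recovers the unquantized DoS level for scalar agents. These are sufficient conditions, and they leave open whether the low levels in [1] come from its analysis or from its protocol. Our upper bounds answer this for the protocol of [1] and do not apply to those other controllers.

A different ceiling, set by the leader's data rate in a tracking scheme, appears in [9]. Ours persists when the leader is not quantized at all. Saturation is used in [10] as a signal to zoom out. Here the scale never reacts to saturation, and the clipping itself limits what an attacker can do.

Section II gives the framework. Sections III and IV treat leaderless consensus without and with overflow. Section V covers leader-follower consensus, Section VI gives numerical values, and Section VII concludes. The lemmas are proved in the Appendix.

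**Notation.** We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the usual norms and $\rho(\cdot)$ for the spectral radius. We put $[t]_c=\max\{-c,\min\{c,t\}\}$ and apply $\operatorname{sgn}$ entrywise. The constant $\omega$ is the value of the Lambert function at $1/\mathrm e$. The line $t-1$ is tangent to $\mathrm e^{\omega t}$ at $t_*=1+1/\omega<4.6$, so

$$t-1\le\mathrm e^{\omega t}\qquad(t\in\mathbb R).\tag{2}$$

## II. Framework: Multi-agent Systems and DoS

### A. Communication graph

The $N\ge2$ agents communicate over a connected undirected graph with weights $a_{jl}\ge0$ and Laplacian $L$. The eigenvalues of $L$ are $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$, and $\Lambda=\lambda_N/\lambda_2$. We fix orthogonal eigenvectors $\phi_i$ with $\|\phi_i\|_1=1$.

### B. System description

With time counted in sampling periods $\Delta$, agent $j$ obeys

$$x_j(k+1)=Ax_j(k)+Bu_j(k),\qquad\|x_j(0)\|_\infty\le C_{x_0},$$

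where $x_j\in\mathbb R^n$, $u_j\in\mathbb R$ and $C_{x_0}>0$. Throughout, $A$ is invertible, as it is for any sampled linear system, and $\rho(A)\ge1$. *Integrators* are the case $n=1$, $A=B=1$.

**Uniform quantizer.** For an integer $R\ge1$, the map $Q$ rounds each entry to the nearest integer, with ties away from zero, and clips the result to $[-R,R]$. This is the $(2R+1)$-level quantizer of [1], with its step absorbed into the scale. It *overflows* if an entry of its argument exceeds $R+\frac12$ in modulus.

### C. Time-constrained DoS

Transmissions are attempted at $k=1,2,\dots$, and an attack blocks all links at once. As in [1], [2], the following hold on every time interval of length $t$, for some $\eta,\kappa\ge0$.

**Assumption 1** (DoS frequency). At most $\eta+t/\tau_D$ attacks begin.

**Assumption 2** (DoS duration). Attacks are active for a total time of at most $\kappa+t/T$.

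The *level* is $1/T+\Delta/\tau_D$. If it is at most $\alpha<1$, then by [1, Lemma 2] the number $F(k)$ of losses up to time $k$ satisfies

$$F(k)\le\alpha k+(\kappa+\eta\Delta)/\Delta.\tag{3}$$

Conversely, pulses at the sampling instants realize at level $\alpha$ any periodic loss pattern whose loss fraction is below $\alpha$. Any pattern with finitely many losses is realized at every positive level.

## III. Overflow-free Leaderless Consensus under DoS

### A. Control architecture

The protocol of [1] starts from $\hat x_j(0)=0$ and $\theta(0)=\theta_0$, and applies

$$u_j(k)=K\sum_l a_{jl}\big(\hat x_l(k)-\hat x_j(k)\big).\tag{4}$$

If transmission $k$ succeeds, then

$$\hat x_j(k)=A\hat x_j(k-1)+\theta(k-1)\,Q\!\left(\frac{x_j(k)-A\hat x_j(k-1)}{\theta(k-1)}\right),\qquad\theta(k)=\gamma_1\theta(k-1).$$

If it fails, then $\hat x_j(k)=A\hat x_j(k-1)$ and $\theta(k)=\gamma_2\theta(k-1)$. *Exact communication* is the variant in which $\hat x_j(k)=x_j(k)$ at every success.

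A *design* is a tuple $(K,\gamma_1,\gamma_2,\theta_0,R)$ with $0<\gamma_1<1$ and $\gamma_2,\theta_0>0$. As in [1], the gain must satisfy $\rho(A-\lambda_iBK)<1$ for $i\ge2$. We use three notions.

- A design *tolerates* $\alpha\in(0,1)$ if $x_j(k)-x_l(k)\to0$ for all $j,l$, all admissible initial states and all attacks of level at most $\alpha$, whatever $\eta$ and $\kappa$ are.
- A design is *overflow-free* if no admissible initial state and no loss pattern cause overflow. Overflow is a finite-time event, so restricting to attacks of any one positive level gives the same notion.
- A triple $(K,\gamma_1,\gamma_2)$ is *scalable* if for every $\theta_0>0$ some $R$ makes the design overflow-free. Such a triple works at every resolution, given enough bits.

Put $g_1=-\ln\gamma_1$ and $g_2=\ln\gamma_2$, so that $\Gamma=g_1/(g_1+g_2)$. The first lemma shows that condition (1) is necessary, apart from the case of equality.

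**Lemma 1.**

i) An overflow-free design has $\gamma_2\ge\rho(A)$ and tolerates every $\alpha<\Gamma$.

ii) No design with $\gamma_2\ge1$ tolerates a level $\alpha>\Gamma$, whether or not it overflows.

It remains to find how large $\Gamma$ can be.

### B. Dynamics of the multi-agent systems

Let $x$ and $\hat x$ be the stacked vectors, and define

$$\xi_i=(\phi_i^T\otimes I)x,\qquad\hat\xi_i=(\phi_i^T\otimes I)\hat x,\qquad\varepsilon_i=\xi_i-\hat\xi_i.$$

Then

$$\xi_i(k+1)=A\xi_i(k)-\lambda_iBK\hat\xi_i(k).\tag{5}$$

At a success without overflow, $\|\varepsilon_i(k)\|_\infty\le\theta(k-1)/2$. If the $s-1$ transmissions after time $k$ are lost, iterating (5) gives

$$\xi_i(k+s)=J_i(s)\xi_i(k)+\Phi_i(s)\varepsilon_i(k),\tag{6}$$

where

$$\Phi_i(s)=\lambda_i\sum_{j=0}^{s-1}A^{s-1-j}BKA^j,\qquad J_i(s)=A^s-\Phi_i(s).$$

Let $\mathcal N=\bigcap_{j\ge0}\ker KA^j$ be the unobservable subspace. The next two lemmas compare $J_i(s)$ with the change of scale $\bar\gamma_s=\gamma_1\gamma_2^{s-1}$.

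**Lemma 2.** Let $i\ge2$. Let $\ell$ be a left eigenvector of $J_i(s)$ with eigenvalue $\zeta$, such that $\|\ell\|_1=1$ and $\ell\mathcal N=0$. Consider a run whose successes from some $k_0\ge1$ on are exactly $k_r=k_0+rs$, $r\ge0$. Put $z_r=2|\ell\xi_i(k_r)|/\theta(k_r-1)$.

i) If the run has no overflow and $(z_r)$ is bounded, then

$$(|\zeta|-\bar\gamma_s)\,z_r\le\|\ell\Phi_i(s)\|_1\quad\text{for all }r.\tag{7}$$

ii) Both hypotheses of i) hold if the design is overflow-free.

iii) If the triple is scalable, then $|\zeta|\le\bar\gamma_s$.

**Lemma 3.** Let $\gamma_2>\rho(A)$ and $c<1$. Suppose that for each $i\ge2$ there is an induced norm in which $\|J_i(s)\|\le c\bar\gamma_s$ for all $s\ge1$. Then the triple is scalable.

In particular, the choice $\gamma_1>\max_{i\ge2}\rho(J_i(1))$ made in [1] gives a scalable triple once $\gamma_2$ is large enough.

### C. The ceiling on the tolerable DoS level

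We begin with what can be achieved for integrators and oscillators.

**Theorem 1.** Let $(A,B)$ be controllable, and let the eigenvalues of $A$ be distinct and of modulus one.

i) Every $\alpha<1/(1+\omega)$ is tolerated under exact communication with a suitable gain.

ii) For every $\alpha<1/(1+\omega\Lambda)$ there is a scalable triple with $\Gamma>\alpha$.

*Proof.* By controllability, there is a real row $K_0$ with $K_0A^{j-1}B=\operatorname{tr}A^j$ for $0\le j<n$. In a suitably scaled complex eigenbasis, $A$ is diagonal and unitary, $A^{-1}B=\mathbf 1$ and $K_0=\mathbf 1^T$. Take $K=\epsilon K_0$ with $\epsilon>0$ small, and write $\mu=\epsilon\lambda_i$.

We use the standard change of variables of averaging theory. Since the eigenvalues are distinct, $\mathbf 1\mathbf 1^T=I+A^{-1}EA-E$ for some matrix $E$. With $C_s=EA^s-A^sE$, the sum in $\Phi_i(s)$ telescopes and gives $J_i(s)=(1-\mu s)A^s-\mu C_s$. Hence

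$$(I+\mu E)J_i(s)=(1-\mu s)A^s(I+\mu E)-\mu^2(sI+E)C_s.$$

In the norm $\|(I+\mu E)\,\cdot\,\|$ we obtain $\|J_i(s)\|\le|1-\mu s|+c\mu^2s$, with $c$ independent of $s$ and of small $\mu$.

Fix $\tau\in(0,\frac12)$. We claim that for small $\epsilon$,

$$\|J_i(s)\|\le\exp\big(-(1-\tau)\mu+(\omega+\tau)\mu(s-1)\big)\qquad(s\ge1).\tag{8}$$

If $\mu s\le1$, the norm is at most $1-\mu(1-c\mu)$, which suffices when $c\mu\le\tau$. If $\mu s>1$, it is at most $\exp(\omega(1+c\mu)\mu s)$ by (2). This suffices when $(\omega c+1+\omega)\mu\le\tau$.

i) Here $\varepsilon_i=0$ at every success. By (6) and (8), $\|\xi_i(k)\|$ is at most a constant times $\exp(\mu[(1+\omega)F(k)-(1-\tau)k])$. By (3), this tends to zero if $\alpha<(1-\tau)/(1+\omega)$.

ii) Take $g_1=(1-2\tau)\epsilon\lambda_2$ and $g_2=(\omega+\tau)\epsilon\lambda_N$. Lemma 3 applies by (8), and $\Gamma\to1/(1+\omega\Lambda)$ as $\tau\to0$. ∎

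The converse for integrators uses an elementary inequality.

**Lemma 4.** Let $\Lambda'\ge1$. If $\bar\gamma_s\ge s\Lambda'(1-\gamma_1)-1$ for all $s\ge1$, then $g_2>\omega\Lambda'g_1$.

**Theorem 2.** Let the agents be integrators.

i) Every scalable triple has $\Gamma<1/(1+\omega\Lambda)$. Thus the bound in Theorem 1 ii) is exact for integrators.

ii) If $\Lambda\ge4$, every overflow-free design has $\Gamma<1/(1+\omega\Lambda/4)$.

*Proof.* Consider an overflow-free design, and put $\mu_i=K\lambda_i$. Then $\Phi_i(s)=s\mu_i$ and $J_i(s)=1-s\mu_i$. Let $p$ be the largest positive odd integer below $2C_{x_0}/\theta_0$, or $p=1$ if there is none. Put $\beta=p/(p+1)\ge\frac12$. Absence of overflow at $k=1$ gives $(p+1)/2\le R$.

Let $k_0\ge1$ be the first integer with $\frac p2\theta_0\gamma_1^{k_0-1}\le C_{x_0}$, so that $k_0=1$ if $p>1$. Start from

$$x(0)=\tfrac p2\,\theta_0\gamma_1^{k_0-1}\operatorname{sgn}\phi_i,\tag{9}$$

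with no losses up to $k_0$. The quantizer outputs are zero before $k_0$ and equal $\frac{p+1}2\operatorname{sgn}\phi_i$ at $k_0$. Continue the run as in Lemma 2. Then

$$z_0=p,\qquad z_1=|(p+1)s\mu_i-p|/\bar\gamma_s.$$

*a) The slowest mode limits zooming in.* Take $i=2$ and $s=1$. By (7) with $r=0$, we have $(1-\mu_2-\gamma_1)p\le\mu_2$, that is,

$$\mu_2\ge\beta(1-\gamma_1).\tag{10}$$

*b) The fastest mode forces zooming out.* Take $i=N$ and $\nu=s\mu_N$. We claim that $\bar\gamma_s\ge\beta\nu-1$. This is clear if $\bar\gamma_s\ge\nu-1$. Otherwise $z_1>p+1$, and (7) with $r=1$ gives $(\nu-1-\bar\gamma_s)(p+1)\le\nu$, which is the claim.

Since $\mu_N=\Lambda\mu_2$, steps a) and b) give

$$\bar\gamma_s\ge s\beta^2\Lambda(1-\gamma_1)-1\qquad(s\ge1).$$

Lemma 4 with $\Lambda'=\Lambda/4$ proves ii). For a scalable triple, let $\theta_0\to0$. Then $\beta\to1$, and Lemma 4 with $\Lambda'=\Lambda$ proves i). ∎

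**Remark 1.** For small gains, mode $i$ decays at rate $\mu_i$ without attack. Well-timed outages make it grow at rate $\omega\mu_i$. Under exact communication, each mode balances its own growth against its own decay, and $\mu_i$ cancels. An overflow-free scale must grow with the fastest mode and can shrink only with the slowest one.

For general agents we use Hilbert's inequality [11, Ch. IX]: the matrix $[1/(i+j-1)]_{i,j\ge1}$ has norm at most $\pi$ on $\ell^2$.

**Theorem 3.** For the single-input agents of Section II, every scalable triple satisfies

i) $\Gamma\le17n/\Lambda$ if $|\det A|\ge1$;

ii) $\Gamma\le60\,\Lambda^{-1/n}$ in all cases.

*Proof.* Pass to the quotient by $\mathcal N$. The eigenvalues of $A$ on $\mathcal N$ are also eigenvalues of $A-\lambda_2BK$, so they lie inside the unit circle. The hypotheses on $\det A$ and $\rho(A)$ are therefore preserved, and $n$ does not increase. Lemmas 1 and 2 now give $\rho(A)\le\gamma_2$ and $\rho(J_i(s))\le\bar\gamma_s$ for $i\ge2$.

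Fix $\gamma>\gamma_2$. Put $\tilde A=A/\gamma$ and $m_s=\lambda_NKA^{-1}\tilde A^sB$ for $s\ge0$. Since $s\gamma^sm_s=\operatorname{tr}A^s-\operatorname{tr}J_N(s)$, we have

$$|m_s|\le2n/s\qquad(s\ge1).\tag{11}$$

i) We may assume $\Lambda>2$. Let $a_1,\dots,a_n$ be the eigenvalues of $\tilde A$, and expand the Blaschke product

$$\prod_{l=1}^n\frac{z-a_l}{1-\bar a_lz}=\sum_{j\ge0}c_jz^j.$$

Then $\sum_j|c_j|^2=1$ and $|c_0|=|\det\tilde A|\ge\gamma^{-n}$. By the Cayley–Hamilton theorem, $c_0I=-\sum_{j\ge1}c_j\tilde A^j$. Squaring this identity gives $c_0^2m_0=\sum_{i,j\ge1}c_ic_jm_{i+j}$. By (11) and Hilbert's inequality, $|c_0|^2|m_0|\le2\pi n(1-|c_0|^2)$. The number $m_0$ does not depend on $\gamma$, so letting $\gamma\downarrow\gamma_2$ yields

$$|m_0|\le2\pi n(\gamma_2^{2n}-1).$$

Next, $\det J_i(1)=(1-m_0\lambda_i/\lambda_N)\det A$. The case $i=N$ gives $0<m_0<2$, and the case $i=2$ gives $1-m_0/\Lambda\le\gamma_1^n$. Hence

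$$ng_1\le\frac{m_0}{\Lambda-2},\qquad2ng_2\ge\ln\Big(1+\frac{m_0}{2\pi n}\Big)\ge\frac{m_0}{2\pi n+2}.$$

Thus $g_2/g_1\ge(\Lambda-2)/(4\pi n+4)$, and $\Gamma\le(4\pi n+4)/\Lambda\le17n/\Lambda$.

ii) Put $t=\Lambda^{-1/n}$. We may assume $t<1/60$, so that $\Lambda\ge8\pi n^2$. We bound $\sum|m_s|$ by Hankel singular values, as in [12]. The matrix $[m_{i+j-1}]_{i,j\ge1}$ has rank at most $n$ and, by (11), norm at most $2\pi n$. Its nuclear norm is therefore at most $2\pi n^2$. Summing absolute values along its diagonal and its first superdiagonal gives $\sum_{s\ge1}|m_s|\le4\pi n^2$.

Let $\chi_0$ and $\chi$ be the characteristic polynomials of $\tilde A$ and $J_2(1)/\gamma$. The roots $b_l$ of $\chi$ satisfy $|b_l|\le\gamma_1/\gamma$. On the unit circle, $\chi/\chi_0=1+\Lambda^{-1}\sum_{s\ge1}m_sz^{-s}$, and hence

$$|\chi(z)-\chi_0(z)|\le\frac{8\pi n^2}{\Lambda}|\chi(z)|\le(8\pi t)^n\prod_l|1-\bar b_lz|.$$

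By the maximum principle, the outer inequality also holds inside the circle. Evaluate it at a root $a$ of $\chi_0$ with $|a|\ge1/\gamma$, and use

$$\left|\frac{a-b_l}{1-\bar b_la}\right|\ge\frac{|a|-|b_l|}{1-|a||b_l|}\ge\frac{1-\gamma_1}{\gamma-\gamma_1/\gamma}.$$

Letting $\gamma\downarrow\gamma_2$, we find

$$\frac{\sinh(g_1/2)}{\sinh(g_2+g_1/2)}\le8\pi t.\tag{12}$$

Finally, let $z$ be an eigenvalue of $A$ with $|z|\ge1$. Since $BK$ has rank one, $\det(zI-A+\lambda BK)$ is proportional to $\lambda$. Comparing $\lambda_2$ with $\lambda_N$ gives $\Lambda(|z|-\gamma_1)^n\le(|z|+\gamma_1)^n$. Thus $\tanh(g_1/2)\le t$, and so $g_1\le3t$.

If $g_2\ge\frac12$, then $\Gamma\le6t$. Otherwise, (12) and the bound $\sinh v\le1.18v$ on $[0,1]$ give $\Gamma\le2\cdot1.18\cdot8\pi t<60t$. ∎

For the oscillators of Theorem 1 with fixed $n$, the best level of a scalable triple is therefore of exact order $1/\Lambda$.

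**Remark 2.** In [1], $\gamma_2$ and $R$ may be computed from a bound $M$ on consecutive losses. Our definitions exclude this, and the exclusion matters: for integrators, a gain below $2/((M+1)\lambda_N)$ prevents all growth. However, the proof of Theorem 2 ii) uses only outages of at most $\max\{2,\lceil4t_*/(\Lambda g_1)\rceil\}$ samples. Its bound on $\Gamma$ thus holds for any design that avoids overflow under all patterns with at most $M\ge2$ consecutive losses, unless $g_1<18.4/(\Lambda M)$.

**Remark 3.** Setting the input (4) to zero at lost instants is not a general remedy, because losses can destroy controllability [13]. Let $A$ be the cyclic shift on $\mathbb R^n$ and $B$ a coordinate vector. If every $n$th input is zero, one coordinate of $A^{-k}x_j(k)$ never changes. This variant therefore tolerates no level above $1/n$. For $\Lambda\ge n^2$, Theorem 3 limits scalable triples to $17/n$. Yet (4) with exact communication tolerates $0.78$ for these agents.

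## IV. Leaderless Consensus with an Overflowing Quantizer

In this section the agents are integrators, $\mu_i=K\lambda_i$, and overflow is permitted. A saturated quantizer limits how fast $\hat x$ can move, and hence how far an attacker can excite the fast modes. The scale then need not follow their linear growth rate.

To make this precise, put $y=\hat x/\theta$, $e=(x-\hat x)/\theta$ and $f=KLy$. One step of the protocol is

$$(y,e)\mapsto\gamma^{-1}(y+q,\ e-f-q),\tag{13}$$

where $(q,\gamma)=(Q(e-f),\gamma_1)$ at a success and $(q,\gamma)=(0,\gamma_2)$ at a loss. We use an energy of Lur'e type, with a cross term for the unsaturated region:

$$V=\tfrac12y^TKLy+\sum_jS(e_j,f_j),\qquad S(a,b)=\max\{|a|-\tfrac12,0\}+[b]_1[a]_{1/2}.$$

**Lemma 5.** Fix $\tau\in(0,1)$. Let $R=1$, $g_1=\tau\mu_2$ and $g_2=\sqrt{N\mu_2\mu_N}/\tau$. For all sufficiently small $K>0$, the set $\{V\le1/(2\mu_2)\}$ is invariant under both maps in (13).

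**Theorem 4.** Let the agents be integrators.

i) Every $\alpha<1/(1+\sqrt{N\Lambda})$ is tolerated by a design with $R=1$.

ii) Suppose that $\lambda_2$ and $\lambda_N$ each have an eigenvector with entries in $\{0,\pm1\}$. Then no design, with or without overflow, tolerates a level above $80/\sqrt\Lambda$.

*Proof.* i) The parameters of Lemma 5 give $\Gamma=1/(1+\sqrt{N\Lambda}/\tau^2)$, which exceeds $\alpha$ for $\tau$ near one. For large $\theta_0$, all admissible initial states lie in the invariant set. Since $S(a,b)\ge|a|-1$, both $Ly$ and $e$ remain bounded. Hence $Lx(k)=O(\theta(k))$, and $\theta(k)\to0$ by (3).

ii) We may assume that $\Lambda>6400$ and that the design tolerates some positive level. It then reaches consensus whenever there are finitely many losses. Put $d=1-\gamma_1$.

Let $\phi$ be one of the two eigenvectors, and let $\mu\in\{\mu_2,\mu_N\}\subset(0,2)$ correspond to it. Since $Q$ is odd, a run started from a multiple of $\phi$ has the form $x=\xi\phi$, $\hat x=\hat\xi\phi$. In this proof we use the scalars

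$$y=\hat\xi(k)/\theta(k),\qquad v=(\xi(k+1)-\hat\xi(k))/\theta(k).$$

They evolve by

$$\gamma y^+=y+q,\qquad\gamma v^+=v-q-\mu(y+q),\tag{14}$$

with $(q,\gamma)=(Q(v),\gamma_1)$ or $(0,\gamma_2)$. Call $(y,v)$ *reachable* if it occurs in such a run from an admissible initial state. The reachable set is symmetric about the origin. It contains $(0,\frac12)$, by the construction (9) with $p=1$.

*a) The reachable set is bounded.* Stop the attack at time $k$. Then $\xi\to0$, and hence $\hat\xi\to0$. Since $|\hat\xi(j+1)-\hat\xi(j)|\le R\theta(j)$, we get $|\hat\xi(j)|\le R\theta(j)/d$ for $j\ge k$. Also $\xi(k+1)=\mu\sum_{j>k}\hat\xi(j)$. Thus every reachable pair satisfies

$$|y|\le R/d,\qquad|y+v|\le\mu R\gamma_1/d^2.\tag{15}$$

*b) We have $d\le2\mu_2$.* Take $\mu=\mu_2$ and suppose that $d>2\mu$. At $(0,\frac12)$, (15) gives $d<R\gamma_1$, that is, $1/\gamma_1<R+1$. Along the loss-free run from this pair, $|v|\le R+\frac12$ implies

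$$|v^+|\le\frac1{2\gamma_1}+\mu|y^+|<R+\frac12.$$

So this run has no overflow, and it is bounded by (15). Lemma 2 i) then gives (10) with $\beta=\frac12$, a contradiction.

From now on $\mu=\mu_N$, so that $d/\mu\le2/\Lambda$ and $d\le4/\Lambda$. Let $Y$ and $X$ be the suprema of $|y|$ and $|v|$ over the reachable set, and put $Z=Y/R$. One success from $(0,\frac12)$ shows that $Y\ge1$.

*c) An energy bound.* Let $h(v)=\int_0^vQ$ and $W=\frac\mu2y^2+h(v)$. The function $h$ is convex and nonnegative, $h(0)=0$, and $q=Q(v)$ is a subgradient at $v$. At a success, therefore,

$$\gamma_1W^+\ge\tfrac\mu2(y+q)^2+h(v)-q\big(q+\mu(y+q)\big)=W-(1+\tfrac\mu2)q^2\ge W-2R^2.$$

If $W>2R^2/d$, repeated successes would make $W$ unbounded, contrary to a). Hence $Z\le2/\sqrt{\mu d}$.

*d) We have $X\le13Y\sqrt{\mu/d}$.* By (14), $|Q(v)|\le2Y$ on the reachable set. If $R>2Y$, no clipping occurs, and $X\le2Y+\frac12\le3Y$.

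Otherwise $Z\ge\frac12$. Put $t=\lceil4Z\rceil\le6Z$. By c), $td\le12\sqrt{d/\mu}<1$. Suppose that a reachable pair $(y_0,v_0)$ has $v_0>t(R+\mu Y)$, and apply $t$ successes. Each lowers $v$ by at most $R+\mu Y$, so $q=R$ each time. Then

$$\gamma_1^ty_t-y_0=R\sum_{j=0}^{t-1}\gamma_1^j>\frac{Rt}2\ge2Y,$$

which is impossible. So $X\le6Y(1+\mu Z)\le Y(6+12\sqrt{\mu/d})$, and the claim follows.

*e) Zooming out.* After $m$ losses, $v$ becomes $(v-m\mu y)/\gamma_2^m$. Hence $m\mu Y\le(1+\gamma_2^m)X$, and d) gives $m\sqrt{\mu d}\le13(1+\gamma_2^m)$.

Choose $m=\lceil52/\sqrt{\mu d}\rceil\le53/\sqrt{\mu d}$. Then $\gamma_2^m\ge3$, so $g_2\ge\sqrt{\mu d}/53$. Since $g_1\le1.01d$, we obtain $\Gamma\le54\sqrt{d/\mu}\le80/\sqrt\Lambda$. Lemma 1 ii) completes the proof. ∎

**Remark 4.** If $\Lambda\ge207N$, then $\sqrt{N\Lambda}<\omega\Lambda/4$. By Theorems 2 and 4, three saturating levels then tolerate more DoS than every overflow-free design. The ratio of the two levels is unbounded as $\Lambda/N\to\infty$.

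## V. Leader-follower Consensus under DoS

As in [1], add a leader $x_0(k+1)=Ax_0(k)$ with the same initial bound and estimator, and add $Ka_{j0}(\hat x_0-\hat x_j)$ to (4). Let $D=\operatorname{diag}(a_{j0})$ be nonnegative and nonzero. The goal is now $x_j-x_0\to0$.

**Corollary 1.** Theorems 1–4 hold with $L$ replaced by $L+D$, and with $\lambda_2,\lambda_N$ replaced by its smallest and largest eigenvalues. The upper bounds also hold if the leader transmits exactly.

*Proof.* For the upper bounds, take $x_0(0)=0$. Then $\hat x_0\equiv0$, and the proofs apply to the modes of $L+D$ without change.

For Theorem 1, define the modes from $x-\mathbf 1\otimes x_0$ and $\hat x-\mathbf 1\otimes\hat x_0$. Then (5) and (6) hold. In the proof of Lemma 3, the leader's error is $O(\theta)$ at successes and is propagated by $A$ between them, so the same bounds apply.

For Theorem 4 i), put $y=(\hat x-x_0\mathbf 1)/\theta$ and $w=(x_0-\hat x_0)/\theta$. For small $K$ and large $\theta_0$, we have $|w|\le1$ at all times. The update is (13), preceded by subtracting $wKD\mathbf 1$ from $e$. This changes $V$ by $O(K)$, which the error terms in the proof of Lemma 5 absorb. ∎

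A finer leader quantizer, which [1] proposes as a way to save follower bits, therefore cannot lift these ceilings.

## VI. Numerical Example

A path with $N$ nodes has $\Lambda=\cot^2(\pi/2N)$, so Remark 4 applies for $N\ge511$. For $\Lambda\ge2$, a four-cycle with alternating weights $1$ and $\Lambda-1$ has eigenvalues $0,2,2\Lambda-2,2\Lambda$ and eigenvectors with entries $\pm1$. On this graph, Theorem 4 places the best level over all designs between $1/(1+2\sqrt\Lambda)$ and $80/\sqrt\Lambda$.

The table evaluates our formulas for integrators. In every row, exact communication tolerates the level $0.78$.

| Graph | $\Lambda$ | Scalable triples (supremum) | All overflow-free designs (upper bound) | Three saturating levels (lower bound on supremum) |
|---|---|---|---|---|
| Path, $N=10$ | $39.9$ | $0.083$ | $0.265$ | $0.048$ |
| Path, $N=1000$ | $4.05\times10^5$ | $8.9\times10^{-6}$ | $3.5\times10^{-5}$ | $5.0\times10^{-5}$ |
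| Four-cycle | $10^4$ | $3.6\times10^{-4}$ | $1.4\times10^{-3}$ | $5.0\times10^{-3}$ |
| Four-cycle | $10^6$ | $3.6\times10^{-6}$ | $1.4\times10^{-5}$ | $5.0\times10^{-4}$ |

## VII. Conclusions

When outage lengths are unknown, the protocol of [1] has a resilience ceiling that is set by the graph and is not removed by more bits. For integrators it is of order $1/\Lambda$ if overflow is forbidden. Allowing overflow gives at least order $1/\sqrt{N\Lambda}$.

Two questions remain open. We have proved the upper bound with overflow only for the graphs of Theorem 4 ii), and we do not know the correct dependence on $N$. It is also open whether saturation helps agents of higher order.

## Appendix

### A. Proof of Lemma 1

i) If all transmissions before $k$ fail, the quantizer argument at $k$ is $A^kx_j(0)/(\theta_0\gamma_2^{k-1})$. Its boundedness gives $\gamma_2\ge\rho(A)$.

Without overflow, $\|x(k)-\hat x(k)\|_\infty\le(R+\frac12)\theta(k-1)$. If $\alpha<\Gamma$, then $\theta(k)\to0$ by (3). Hence (5) is the stable system $\xi_i^+=(A-\lambda_iBK)\xi_i+\lambda_iBK\varepsilon_i$ with a vanishing input, and $\xi_i\to0$ for $i\ge2$.

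ii) Choose integers $\Pi>m\ge n$ with $\Gamma<m/\Pi<\alpha$. Block the instants $r\Pi+1,\dots,r\Pi+m$ for all $r\ge0$. Then $\theta(r\Pi)\to\infty$.

Suppose that a run reaches consensus, and write $z=\hat\xi_2$. The gain condition implies $B\ne0$, so (5) gives $Kz(k)\to0$. For $j\le m$ we have $z(r\Pi+j)=A^jz(r\Pi)$. By the Cayley–Hamilton theorem, $KA^jz(r\Pi)\to0$ for every fixed $j$.

For $0\le j<\Pi+n$, the difference $Kz(r\Pi+j)-KA^jz(r\Pi)$ thus tends to zero. It also equals $\theta(r\Pi)$ times an element of a fixed finite set. It is therefore zero for all $r$ from some $r_0$ on. The cases $j\ge\Pi$ show that $z((r+1)\Pi)-A^\Pi z(r\Pi)\in\mathcal N$. By induction,

$$Kz(k)=KA^{k-r_0\Pi}z(r_0\Pi)\qquad(k\ge r_0\Pi).$$

The whole sequence $Kz$ is thus determined by finitely many quantizer outputs, so it belongs to a fixed countable set. For each member of that set, the values $\xi_2(0)$ for which (5) tends to zero lie in a translate of the stable subspace of $A$. This subspace is proper. Consensus therefore fails for almost every initial state. ∎

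### B. Proof of Lemma 2

i) Put $c=\|\ell\Phi_i(s)\|_1$. By (6), $\bar\gamma_sz_{r+1}\ge|\zeta|z_r-c$. If (7) fails for some $r$, then $|\zeta|>\bar\gamma_s$ and $z_r-c/(|\zeta|-\bar\gamma_s)>0$. This difference then grows by a factor of at least $|\zeta|/\bar\gamma_s$ at each step, contrary to boundedness.

ii) We have $x_j(k+1)-A\hat x_j(k)=A(x_j(k)-\hat x_j(k))+Bu_j(k)$. Absence of overflow thus gives $|K\hat\xi_i(k)|\le c'\theta(k)$, with one constant $c'$ for all loss patterns.

Apply this to the pattern that agrees with the given one up to $k$ and loses the next $n-1$ transmissions. It follows that $|KA^j\hat\xi_i(k)|\le c'\gamma_2^j\theta(k)$ for $j<n$. The row $\ell$ is a combination of these rows $KA^j$, and $\varepsilon_i=O(\theta)$. Hence $(z_r)$ is bounded.

iii) Take $k_0=1$ and an initial state with $\ell A\xi_i(0)\ne0$. As $\theta_0\to0$ we have $z_0\to\infty$, while the right side of (7) is unchanged. Hence $|\zeta|\le\bar\gamma_s$. ∎

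### C. Proof of Lemma 3

Fix $\theta_0$ and run the protocol without clipping. Let $k_0=0$, and let $k_1<k_2<\cdots$ be the successes. All bounds below are uniform over loss patterns and admissible initial states.

The ratios $\varepsilon_i(k_r)/\theta(k_r)$ are bounded. Since $\gamma_2>\rho(A)$, both $A^s$ and $\Phi_i(s)$ are $O(\gamma_2^s)$. For $i\ge2$, (6) therefore gives

$$\frac{\|\xi_i(k_{r+1})\|}{\theta(k_{r+1})}\le c\,\frac{\|\xi_i(k_r)\|}{\theta(k_r)}+O(1),$$

so these ratios are bounded too. At any time $k_r+s$ up to the next success, the $i$th mode of the quantizer argument is

$$\frac{A^s\varepsilon_i(k_r)-\Phi_i(s)\hat\xi_i(k_r)}{\gamma_2^{s-1}\theta(k_r)}.$$

This is bounded for every $i$, since $\Phi_1=0$. For large $R$, clipping is therefore never active. ∎

### D. Proof of Lemma 4

Put $v=\Lambda'g_1$ and suppose that $g_2\le\omega v$. The case $s=1$ gives $\Lambda'\le\coth(g_1/2)$.

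If $\gamma_1\le\frac14$, then $\Lambda'\le\frac53$ and $2\omega\Lambda'<1$, so $\bar\gamma_3<1$. But the case $s=3$ gives $\bar\gamma_3\ge\frac54$. Hence $g_1<\ln4$, and $v\le g_1\coth(g_1/2)<\frac53\ln4<1/\omega$.

Take $s=1+\lceil t_*/v\rceil$, and write $t=(s-1)v=t_*+r$ with $0\le r<v$. Multiply the hypothesis by $c=\mathrm e^{g_1/2}$. Since $c(1-\gamma_1)\ge g_1$ and $1<c<2<\mathrm e^{\omega t}$, we obtain

$$t+v\le c+\mathrm e^{\omega t}/c\le1+\mathrm e^{\omega t}.$$

On the other hand, $\mathrm e^{\omega t_*}=1/\omega$, and $\mathrm e^{\omega r}\le1+2\omega r$ because $\omega r<1$. So $1+\mathrm e^{\omega t}\le t_*+2r<t+v$, a contradiction. ∎

### E. Proof of Lemma 5

Put $V_*=1/(2\mu_2)$ and $P=\frac12y^TKLy$, and let $V\le V_*$. All $O(\cdot)$ terms refer to $K\to0$, with constants that depend only on the graph and $\tau$. We can write

$$V=P+\|e\|_1+E,\qquad E=\sum_j\big([f_j]_1[e_j]_{1/2}-|[e_j]_{1/2}|\big)\in[-N,0].$$

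Thus $P$ and $\|e\|_1$ are $O(1/K)$. Moreover,

$$2\mu_2P\le\|f\|^2\le2\mu_NP=O(1).\tag{16}$$

Let $e'=e-f-q$. Replacing $y$ by $y+q$ changes $P$ by $q^Tf+O(K)$ and $f$ by $O(K)$. The subsequent division by $\gamma=1+O(K)$ changes $E$ by $O(K)$. It changes the other two terms of $V$ by a total of $-(\ln\gamma)(2P+\|e\|_1)+O(K)$. Hence the new value $V^+$ satisfies

$$V^+=V+\sum_jG_j-(\ln\gamma)(V+P)+O(K),\tag{17}$$

where $G_j=q_jf_j+S(e_j',f_j)-S(e_j,f_j)$. The function $S(\cdot,f_j)$ is convex and piecewise linear, with slopes $-1$, $[f_j]_1$ and $1$.

*a) Success.* Put $\sigma_j=[f_j]_1$ if $|e_j'|\le\frac12$, and $\sigma_j=\operatorname{sgn}e_j'$ otherwise. In the second case the quantizer has overflowed, so $\sigma_j=q_j$. In both cases $\sigma_j$ is a subgradient of $S(\cdot,f_j)$ at $e_j'$. Therefore

$$G_j\le q_jf_j-\sigma_j(f_j+q_j)=-\sigma_j^2+(f_j-\sigma_j)(q_j-\sigma_j)\le-\sigma_j^2,$$

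where the last step uses $|q_j|\le1$.

If $\|\sigma\|\ge1$, then $\|\sigma\|^2\ge2\mu_2V$. Otherwise $\sigma=f$ and $\|e\|_\infty\le\frac52$, so (16) gives $\|\sigma\|^2\ge2\mu_2V-O(K)$. Using $P\le V+N$ and $g_1=\tau\mu_2$ in (17), we find

$$V^+\le\big(1-2(1-\tau)\mu_2\big)V+O(K)\le V_*-(1-\tau)+O(K).$$

*b) Loss.* Now $q=0$. By (16) and the inequality of arithmetic and geometric means,

$$\sum_jG_j\le\|f\|_1\le\sqrt{2N\mu_NP}=2\tau g_2\sqrt{V_*P}\le\tau g_2(V_*+P).$$

By (17),

$$V^+\le(1-g_2)V+\tau g_2V_*+O(K)\le V_*-(1-\tau)\frac{\sqrt{N\Lambda}}{2\tau}+O(K).$$

In both cases $V^+\le V_*$ for sufficiently small $K$. ∎
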